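# Provable Disentanglement for Imperfect Video Generators: Sharp Stability and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The identifiability theorem of Shen et al. (2025) for controllable video generation requires the generated distribution to equal the data distribution, which training does not achieve. We prove a version that requires only closeness, under the same sufficient-change condition. Consider bi-Lipschitz generators and positive Lipschitz densities on compact latent cubes. If generated and real three-frame clips are within Wasserstein distance $\varepsilon$, then every true style factor is a monotone function of one learned coordinate, up to mean squared error $O(\varepsilon)$. The function does not depend on the content, and the order $\varepsilon$ is optimal. We also show that the minimax squared error of component-wise recovery from $N$ unlabeled clips is of order $N^{-2/(n+k+2)}$, for $n\ge2$ style and $k\ge1$ content dimensions. When the distributions match exactly, our argument covers unbounded latent spaces and needs no differentiability of either generator.

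## 1 Introduction

A video generator is controllable when its latent coordinates act separately: one turns the head, another closes the eyes, and neither changes who is in the picture. Shen et al. (2025) gave such a guarantee for their model CoVoGAN. They split the latent state into static content and dynamic style. Building on nonlinear independent component analysis (ICA) (Hyvärinen et al., 2019; Yao et al., 2022), they identify the content as a block and, under a sufficient-change condition, the style coordinate by coordinate.

Three gaps separate this guarantee from a trained generator. First, it assumes exact equality of distributions and is silent at any positive training error. Second, its proof takes third derivatives of the map between learned and true latents, which ReLU generators need not have. Third, the final Jacobian in that proof leaves the derivative of true style with respect to learned content unconstrained. One style code could then produce different motions for different identities.

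We close these gaps with a loss that asks whether two frames of a clip have been swapped. The loss is Lipschitz in the pixels, so the Wasserstein distance controls it. A finite-difference form of the sufficient-change condition shows that it in turn controls entanglement.

**Our contributions** are the following.

- **Stability.** The mean squared disentanglement error is at most a constant times the Wasserstein error, and this order is optimal. The constant does not depend on the number of pixels.
- **Sample complexity.** We give matching upper and lower bounds for learning the style factors from $N$ clips. To our knowledge, no minimax rate was known for temporal nonlinear ICA over a nonparametric class of generators.
- **A stronger exact theorem.** We remove differentiability of the generators and knowledge of the latent dimensions, and we rule out leakage of content into style.

Section 2 sets up the problem, Section 3 states the identifiability results, and Section 4 gives the estimator and its rate. Proofs are in Appendix A and related work is in Appendix B.

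## 2 Problem setup

### 2.1 Generating process

Let $\mathcal S\subseteq\mathbb R^n$ and $\mathcal C\subseteq\mathbb R^k$, with $n,k\ge1$, be products of nondegenerate closed intervals, bounded or not. Put $\mathcal Z=\mathcal S\times\mathcal C$ and $m=n+k$. A *process* $M=(g,\rho,\pi,p)$ draws a content $c\sim\rho$ and, independently, a Markov chain of styles:

$$
\mathbf s_1\sim\pi,\qquad p(\mathbf s_{t+1}\mid \mathbf s_t)=\prod_{i=1}^n p_i(s_{t+1,i}\mid \mathbf s_t),\qquad \mathbf x_t=g(\mathbf s_t,c)\in\mathbb R^d. \tag{1}
$$

The densities are positive and continuous, and $g$ is continuous and injective. We write $\mathbf z_t=(\mathbf s_t,c)$ and call $(\mathbf x_1,\mathbf x_2,\mathbf x_3)$ a *clip*. The learned model $\hat M$ is another process, with its own dimensions $\hat n,\hat k$.

This is the one-lag form of Equation 1 of Shen et al. For a deterministic $g$, their assumption B3 amounts to injectivity. Their assumption C3 is the independence structure of (1) for $\hat M$. We impose the next assumption on the true process only.

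**Assumption SC (Sufficient changes).** Let $\eta_i(s_i,u)=\log p_i(s_i\mid u)$. Its first two derivatives $\eta_i',\eta_i''$ in $s_i$ exist and are jointly continuous. For each $s\in\mathcal S$, the vectors

$$
v(s,u)=\big(\eta_i'(s_i,u),\ \eta_i''(s_i,u)\big)_{i\le n}\in\mathbb R^{2n},\qquad u\in\mathcal S,
$$

do not lie in an affine hyperplane.

**Illustration.** Assumptions C1 and C2 of Shen et al. imply SC. Indeed, if $\xi\cdot v(s,u)$ is constant in $u$, then $\xi$ is orthogonal to every $\partial_{u_l}v(s,u)$, and C2 says that these span $\mathbb R^{2n}$. An example on the cube is $p_i(s_i\mid u)\propto\exp(A_i(u)s_i+B_i(u)s_i^2)$, where $1,A_1,B_1,\dots,A_n,B_n$ are linearly independent Lipschitz functions.

### 2.2 Approximate identification of the latent process

**Definition 2.1 (Regular process).** A process is *$L$-regular* if:

- $\mathcal Z=[0,1]^m$ with $m\le L$;
- $|z-z'|/L\le|g(z)-g(z')|\le L|z-z'|$ for all $z,z'$;
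- $\rho,\pi,p_1,\dots,p_n$ take values in $[1/L,L]$ and are $L$-Lipschitz in all arguments.

For each such process we fix an *encoder*: an $L$-Lipschitz map $D=(D^s,D^c):\mathbb R^d\to\mathcal Z$ with $D\circ g=\mathrm{id}$. To obtain one, extend $g^{-1}$ by Kirszbraun's theorem and project onto the cube. We write $D_i$ for the $i$-th coordinate of $D^s$, and set

$$
h=D\circ\hat g,\qquad \hat h=\hat D\circ g,
$$

with the same notation for their parts. Thus $h(\hat z)$ lists the true factors displayed by the frame generated from $\hat z$.

**Definition 2.2 (Observational error).** The observational error is the Wasserstein distance

$$
\varepsilon=\min\ \mathbb E\sum_{t=1}^3|\mathbf x_t-\hat{\mathbf x}_t|,
$$

where the minimum is over couplings of a real and a generated clip.

**Illustration.** Observational equivalence gives $\varepsilon=0$. Unlike total variation, $\varepsilon$ can be small when real and generated frames lie on disjoint manifolds.

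### 2.3 From error bounds to controllable generation

We aim to show that $h_i(y,\hat c)\approx T_i(y_{\sigma(i)})$ for learned style codes $y$, with $\sigma$ a permutation and each $T_i$ monotone. Editing one learned coordinate then moves one true factor and nearly fixes the others. Since $\hat c$ does not appear on the right, reusing a style code with a new identity nearly reproduces the same motion.

## 3 Theoretical analysis

### 3.1 Block-wise identification

**Theorem 3.1 (Stable block-wise identifiability).** Let $M$ and $\hat M$ be $L$-regular. There are $L^2$-Lipschitz maps $a:\hat{\mathcal C}\to\mathcal C$ and $\hat a:\mathcal C\to\hat{\mathcal C}$ such that, under an optimal coupling and for $t\le3$,

$$
\mathbb E\Big[|\mathbf z_t-h(\hat{\mathbf z}_t)|+|\hat{\mathbf z}_t-\hat h(\mathbf z_t)|+|c-a(\hat c)|+|\hat c-\hat a(c)|\Big]\le C(L)\,\varepsilon .
$$

**Proof sketch.** Real frames in a clip share their content, so generated frames nearly do. All pairs of learned styles have comparable density, so the displayed content can barely depend on the learned style.

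### 3.2 Component-wise identification

Let $\Phi_i$ and $\hat\Phi_j$ be the distribution functions of $s_{1,i}$ and $\hat s_{1,j}$. A *quantile matching* consists of a permutation $\sigma$ and maps

$$
T_i\in\big\{\Phi_i^{-1}\circ\hat\Phi_{\sigma(i)},\ \ \Phi_i^{-1}\circ(1-\hat\Phi_{\sigma(i)})\big\}.
$$

**Theorem 3.2 (Exact component-wise identifiability).** Let $M$ satisfy SC, and let $\hat M$ have the same law of clips. Suppose $h=g^{-1}\circ\hat g$ is a homeomorphism from $\hat{\mathcal Z}$ to $\mathcal Z$. Then $\hat n=n$, $\hat k=k$, and

$$
h(y,\hat c)=\big(T_1(y_{\sigma(1)}),\dots,T_n(y_{\sigma(n)}),\,a(\hat c)\big)
$$

for a quantile matching and a homeomorphism $a$.

Regularity is not assumed here. The hypothesis on $h$ is automatic when $g$ and $\hat g$ are proper, because both are then homeomorphisms onto the support of the frame distribution. Our main result makes the conclusion stable.

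**Theorem 3.3 (Stable component-wise identifiability).** Let $M$ and $\hat M$ be $L$-regular, and let $M$ satisfy SC. There are $C,\varepsilon_0>0$, depending only on $L$ and the true transition $p$, with the following property. If $\varepsilon\le\varepsilon_0$, then $\hat n=n$, $\hat k=k$, and some quantile matching satisfies

$$
\mathbb E\sum_{i=1}^n\Big(D_i(x)-T_i\big(\hat D_{\sigma(i)}(x)\big)\Big)^2\le C\varepsilon. \tag{2}
$$

This holds both for a generated frame $x=\hat{\mathbf x}_1$ and for a real frame $x=\mathbf x_1$.

**Illustration.** For generated frames, (2) is the control guarantee of Section 2.3. For real frames, it implies that the mean correlation coefficient between true factors and quantile-matched learned factors is $1-O(\varepsilon)$.

The theorem also tolerates misspecification. Suppose the data are within distance $\varepsilon'$ of a process $M$ as above, because of sensor noise or slowly drifting content. By the triangle inequality, the bound holds with $\varepsilon'$ added to the fitting error.

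**Proof sketch.** Consider the optimal classifier that decides whether the last two frames of a clip have been swapped. We show that the true and learned classifiers differ by $O(\varepsilon)$ in mean square. We then take differences over small rectangles in the learned style space. By SC, this bounds the *product* of the changes of $h_i$ along the two sides of a rectangle. One change is bounded below, so the other is small. Finally, independence of style and content forces the resulting monotone map to be nearly the same for every content.

### 3.3 Optimality

**Proposition 3.4.** Let $M$ be $(L/2)$-regular with $n\ge2$.

(a) There are $\kappa>0$ and, for every integer $q\ge1$, an $L$-regular model with $\varepsilon\le q^{-2}/\kappa$ such that

$$
\mathbb E\big(h_1(\hat{\mathbf z}_1)-T(\hat s_{1,j},\hat c)\big)^2\ge\kappa q^{-2}
$$

for every $j$ and every measurable $T$.

(b) There is a sequence of models with smooth positive style densities and $\varepsilon\to0$, all sharing one $L$-bi-Lipschitz generator, for which $h$ is not component-wise.

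By (a), the right side of (2) cannot be replaced by $o(\varepsilon)$. By (b), the uniform bounds on the learned densities cannot be dropped. In particular, stability does not follow from exact identifiability alone.

## 4 Approach

### 4.1 Loss and estimator

For a process $M$, the log-odds that three styles $(u,s,w)$ occurred in this order, rather than as $(u,w,s)$, are

$$
\Lambda(u,s,w)=\log\frac{p(s\mid u)\,p(w\mid s)}{p(w\mid u)\,p(s\mid w)}.
$$

For a regular process and any three frames, define

$$
\theta_M=\tanh\tfrac12\Lambda(D^s\mathbf x_1,D^s\mathbf x_2,D^s\mathbf x_3),\qquad r_M(x)=\min\{1,|x-g(Dx)|\}.
$$

**Loss.** We combine reconstruction, constancy of content and order prediction:

$$
\ell_M=\sum_{t=1}^3r_M(\mathbf x_t)^2+|D^c\mathbf x_1-D^c\mathbf x_2|^2+(1-\theta_M)^2 .
$$

The excess loss of $M'$ on clips from $M$ is $J(M\|M')=\mathbb E_M[\ell_{M'}-\ell_M]$.

**Estimator.** Fix $n,k,d,L$, and let $\mathcal M$ be the class of $L$-regular processes with these dimensions and $|g|\le L$. Given $N$ independent clips, set $\delta=N^{-1/(m+2)}$.

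1. Take a smallest set $\mathcal N\subset\mathcal M$ that approximates $(g,p_1,\dots,p_n)$ within $\delta$ in supremum norm, for every member of $\mathcal M$.
2. Let $\mathcal A$ consist of the members of $\mathcal N$ whose empirical loss is within $A\delta^2$ of the minimum over $\mathcal N$. Here $A=A(L,d)$ is a large constant.
3. Return the $\hat M\in\mathcal A$ that minimizes $\max_{M'\in\mathcal A}J(\hat M\|M')$.

### 4.2 Relationship between estimator and theory

Step 2 makes the estimate score well on real clips. Step 3 makes the true process score well on generated clips. These are the two quantities that the stability proof uses.

For a measurable $f:\mathbb R^d\to\mathbb R^n$, define the risk

$$
R_M(f)=\min_{\sigma,\pm}\ \sum_{i=1}^n\ \inf_T\ \mathbb E_M\Big(s_{1,i}-T\big(\pm f_{\sigma(i)}(\mathbf x_1),c\big)\Big)^2 .
$$

The minimum is over permutations and signs, and $T$ ranges over measurable functions that are nondecreasing in the first argument. As in the proof of Shen et al., this notion of recovery lets the calibration $T$ depend on the content.

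**Theorem 4.1 (Minimax rate).** Let $p$ satisfy SC, and let $\mathcal M_p\subset\mathcal M$ consist of the processes with transition $p$.

(a) The estimator above, which does not know $p$, satisfies

$$
\sup_{M\in\mathcal M_p}\mathbb E\,R_M(\hat D^s)\le C(L,p,d)\,N^{-2/(n+k+2)}.
$$

(b) Suppose $n\ge2$ and $\mathcal M_p$ contains an $(L/2)$-regular process. There is $\kappa>0$ such that, for every $N$ and every estimator $\hat f$,

$$
\sup_{M\in\mathcal M_p}\mathbb E\,R_M(\hat f)\ge\kappa\,N^{-2/(n+k+2)}.
$$

This is also the rate of supervised Lipschitz regression with noisy labels in $n+k$ variables. Unlabeled clips therefore achieve the same rate as noisily labeled frames.

## 5 Conclusion

Under the sufficient-change condition, a regular video generator that nearly fits the data is nearly disentangled. We determined the optimal dependence on both the fitting error and the sample size.

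**Limitations.** The quantitative results assume compact latent spaces and bi-Lipschitz generators, and their constants are not explicit. Observation noise is treated only as a perturbation. The estimator is not computationally efficient. We leave open whether the rate in Theorem 4.1 persists when the calibration must be independent of content.

## Appendix A. Proofs

The symbol $\lesssim$ hides constants depending on $L$ and $p$, and in A.6 also on $d$. Lipschitz constants are bounded in the same way. The norm $\|\cdot\|_2$ is taken with respect to Lebesgue measure on the relevant cube. For regular processes, the density of $(\mathbf s_1,\mathbf s_2,\mathbf s_3,c)$ is bounded above and below. Expectations of nonnegative functions are therefore comparable to Lebesgue integrals.

### A.1 Proof of Theorem 3.1

We have $|\mathbf z_t-h(\hat{\mathbf z}_t)|=|D\mathbf x_t-D\hat{\mathbf x}_t|\le L|\mathbf x_t-\hat{\mathbf x}_t|$. Since $\mathbf z_1$ and $\mathbf z_2$ share their content,

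$$
\mathbb E|h^c(\hat{\mathbf s}_1,\hat c)-h^c(\hat{\mathbf s}_2,\hat c)|\le L\varepsilon .
$$

Define

$$
a(\hat c)=\int h^c(y,\hat c)\,dy,\qquad \hat a(c)=\int\hat h^c(s,c)\,ds. \tag{3}
$$

These maps are $L^2$-Lipschitz. The density bounds and Jensen's inequality give $\mathbb E|h^c(\hat{\mathbf z}_1)-a(\hat c)|\le C(L)\varepsilon$, and hence the bound on $\mathbb E|c-a(\hat c)|$. The other two terms follow by symmetry. ∎

### A.2 Exact identification

**Lemma A1 (Rectangle identity).** Assume SC. For $q^0,q^1,q^2,q^3\in\mathcal S$, put

$$
\Theta(u)=\log\frac{p(q^0\mid u)\,p(q^3\mid u)}{p(q^1\mid u)\,p(q^2\mid u)},\qquad
\alpha_i=q_i^0-q_i^1-q_i^2+q_i^3,\qquad \beta_i=(q_i^0-q_i^1)(q_i^0-q_i^2).
$$

Then $\Theta(u)=(\alpha_i,\beta_i)_{i\le n}\cdot\tilde v(u)$, where $\tilde v(u)\to v(s,u)$ as the four points tend to $s$. The convergence is uniform for $(s,u)$ in compact sets.

*Proof.* Let $f=\eta_i(\cdot,u)$ and $\tau_l=q_i^l$. Newton's divided-difference formula reads

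$$
f(\tau)=f(\tau_1)+f[\tau_1,\tau_2](\tau-\tau_1)+f[\tau_1,\tau_2,\tau](\tau-\tau_1)(\tau-\tau_2).
$$

Apply it at $\tau_0,\tau_2,\tau_3$, and use $(\tau_3-\tau_1)(\tau_3-\tau_2)=\beta_i+(\tau_3-\tau_0)\alpha_i$. It follows that $f(\tau_0)-f(\tau_1)-f(\tau_2)+f(\tau_3)$ equals

$$
\big(f[\tau_1,\tau_2]+(\tau_3-\tau_0)f[\tau_1,\tau_2,\tau_3]\big)\alpha_i+\big(f[\tau_1,\tau_2,\tau_0]+f[\tau_1,\tau_2,\tau_3]\big)\beta_i .
$$

First and second divided differences are values of $f'$ and $f''/2$ at intermediate points, also when nodes coincide. Sum over $i$. ∎

Given a learned coordinate $j$, write $y=(\tau,w)$, where $\tau=y_j$ and $w$ collects the other coordinates. For a function $\phi$ of $y$, let

$$
\square\phi=\phi(\tau,w)-\phi(\tau',w)-\phi(\tau,w')+\phi(\tau',w').
$$

For fixed $\hat c$, let $H=h^s(\cdot,\hat c)$ and

$$
e(\hat u,y,\hat u',\hat c)=\Lambda(H\hat u,Hy,H\hat u')-\hat\Lambda(\hat u,y,\hat u').
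$$

Take $q^0,\dots,q^3$ to be the images under $H$ of the four corners, in the displayed order. Conditional independence gives $\square\log\hat p(\cdot\mid\hat u)=0$, and $\square$ annihilates terms that do not involve $y$. Therefore

$$
\square e(\hat u,\cdot,\hat u',\hat c)=\Theta(H\hat u)+\text{a term independent of }\hat u. \tag{4}
$$

**Lemma A2 (Rigidity).** Assume SC. Let $h(y,\hat c)=(h^s(y,\hat c),a(\hat c))$ be continuous, with $a:\hat{\mathcal C}\to\mathcal C$ and every $h^s(\cdot,\hat c):\hat{\mathcal S}\to\mathcal S$ a homeomorphism. If $e\equiv0$, then $\hat n=n$, $\hat k=k$, and $h_i(y,\hat c)=T_i(y_{\sigma(i)},\hat c)$ with each $T_i(\cdot,\hat c)$ strictly monotone. The permutation $\sigma$ and the directions of monotonicity do not depend on $\hat c$.

*Proof.* Invariance of dimension gives $\hat k=k$. Fix $\hat c$ and a point $y^0$. By SC, choose $u_0,\dots,u_{2n}$ such that the vectors $v(Hy^0,u_l)$ are affinely independent. For rectangles in a small relatively open box $B$ around $y^0$, the vectors $\tilde v(u_l)$ remain affinely independent. By (4) and surjectivity of $H$, the function $\Theta$ is constant. Lemma A1 then gives $\alpha_i=\beta_i=0$ for every $i$.

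The equations $\alpha_i=0$ say that $H_i(\tau,w)=\phi_1(\tau)+\phi_2(w)$ on $B$. The equations $\beta_i=0$ say that $\phi_1$ or $\phi_2$ is constant. Thus, for each $j$, the restriction of $H_i$ to $B$ is either independent of $y_j$ or a function of $y_j$ alone.

Since $H$ is open, $H_i$ is constant on no open box. It therefore depends on exactly one coordinate $\sigma(i)$ on $B$, and this index agrees on overlapping boxes. Connectedness of $\hat{\mathcal S}$ and of its coordinate slices gives $H_i(y)=T_i(y_{\sigma(i)},\hat c)$ globally.

Now $H$ is the Cartesian product over $j$ of maps from an interval to a box of dimension $|\sigma^{-1}(j)|$. Each factor must be a homeomorphism. Hence $\sigma$ is bijective and each $T_i(\cdot,\hat c)$ is strictly monotone.

Finally, for $y,y'$ differing in one coordinate, the inequality $h_i(y,\hat c)<h_i(y',\hat c)$ is an open condition on $\hat c$. So $\sigma$ and the directions are locally constant, and hence constant. ∎

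**Proof of Theorem 3.2.** Applied to each frame, $h$ carries the law of $(\hat{\mathbf z}_1,\hat{\mathbf z}_2,\hat{\mathbf z}_3)$ to that of $(\mathbf z_1,\mathbf z_2,\mathbf z_3)$. The supports of these laws are the triples with a common content. Hence $h$ and $h^{-1}$ both preserve equality of content, and $h$ has the form required in Lemma A2.

The function $\exp\Lambda$ is the density of the true law with respect to its image under swapping the last two frames, and likewise for $\exp\hat\Lambda$. Since $h$ commutes with the swap, $e=0$ almost everywhere. By continuity $e\equiv0$, so Lemma A2 applies.

Style and content are independent in both processes, and $a$ is a bijection. For almost every $\hat c$, the map $T_i(\cdot,\hat c)$ therefore carries the law of $\hat s_{1,\sigma(i)}$ to that of $s_{1,i}$. The only continuous monotone map with a given direction that does so is the quantile map. Continuity extends this to every $\hat c$. ∎

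### A.3 The excess loss controls entanglement

**Lemma A3 (Excess loss).** For $L$-regular $M$ and $M'$, the function $\ell_M$ is bounded and Lipschitz with constants depending only on $L$, and

$$
J(M\|M')=\mathbb E_M\Big[\sum_{t=1}^3r_{M'}(\mathbf x_t)^2+|D'^c\mathbf x_1-D'^c\mathbf x_2|^2+(\theta_{M'}-\theta_M)^2\Big]. \tag{5}
$$

*Proof.* The loss is a sum of squares of bounded Lipschitz maps. Its first two terms vanish on clips from $M$.

Let $P$ be the density of $(\mathbf s_1,\mathbf s_2,\mathbf s_3,c)$, and let $P'$ be the same density with $\mathbf s_2,\mathbf s_3$ swapped. Then $(1-\theta_M)P=2PP'/(P+P')$ is symmetric under the swap, while $\theta_{M'}-\theta_M$ is antisymmetric. Thus $\mathbb E_M[(\theta_{M'}-\theta_M)(1-\theta_M)]=0$. Expanding $(1-\theta_{M'})^2$ gives (5). ∎

**Lemma A4 (Approximate monotonicity).** Let $T,U:[0,1]\to[0,1]$ be $K$-Lipschitz, with $T(0)\le T(1)$. Let $F(\tau)=\max_{[0,\tau]}T$. Then

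$$
\|F-T\|_2\le C(K)\,\|U\circ T-\mathrm{id}\|_2 .
$$

*Proof.* Put $b=U\circ T-\mathrm{id}$, which is $(K^2+1)$-Lipschitz. Suppose $T$ takes equal values at the endpoints of an interval $I$. Then the endpoint values of $b$ differ by $|I|$, so one has modulus at least $|I|/2$. It follows that $|I|^3\le C(K)\int_Ib^2$.

On a component $I$ of $\{T<F\}$ we have $\int_I(F-T)^2\le K^2|I|^3$. The endpoint values of $T$ are equal on every component, except possibly one of the form $(\tau,1]$. In that case $T(0)\le T(1)<T(\tau)$, so $T(\tau')=T(1)$ for some $\tau'\le\tau$. We then use the larger interval $[\tau',1]$. Summing over components proves the lemma. ∎

**Proposition A5 (Quantitative rigidity).** Let $M,\hat M$ be $L$-regular, let $M$ satisfy SC, and put

$$
\gamma^2=J(M\|\hat M)+J(\hat M\|M).
$$

There is $\gamma_0(L,p)>0$ such that the following holds when $\gamma\le\gamma_0$. The dimensions agree. After permuting and reflecting the learned style coordinates, there are Lipschitz functions $F_i(\tau,\hat c)\in[0,1]$, nondecreasing in $\tau$, with

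$$
\|h_i(y,\hat c)-F_i(y_i,\hat c)\|_2\lesssim\gamma, \tag{6}
$$

$$
\|s_i-F_i(\hat h_i(s,c),\hat a(c))\|_2\lesssim\gamma. \tag{7}
$$

*Proof.* We have $|\hat h(h(\hat z))-\hat z|\lesssim r_M(\hat g(\hat z))$, and symmetrically. Also, $\tanh$ is bi-Lipschitz on bounded intervals. With $a,\hat a$ as in (3), equation (5) and Jensen's inequality give

$$
\|\hat h\circ h-\mathrm{id}\|_2+\|h\circ\hat h-\mathrm{id}\|_2+\|h^c-a\|_2+\|\hat h^c-\hat a\|_2+\|e\|_2\lesssim\gamma. \tag{8}
$$

**Step 1: coarse structure.** Fix $\delta_0>0$. We claim that, for small enough $\gamma_0$, the dimensions agree and $h$ is uniformly within $\delta_0$ of an $L^2$-bi-Lipschitz bijection of the form given by Lemma A2.

Otherwise, take a sequence of counterexamples with the same $p$ and with $\gamma\to0$. Along a subsequence the dimensions are constant, and $h,\hat h,\hat p_j$ converge uniformly by Arzelà–Ascoli. For the limit, all five terms in (8) vanish. The limiting maps are thus mutually inverse and $L^2$-Lipschitz, both preserve equality of content, and $e\equiv0$. Lemma A2 applies to the limit, which is a contradiction.

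Relabel and reflect so that $\sigma$ is the identity and all directions are increasing. For every $\hat c$, the image of $H$ is then $\delta_0$-dense in $\mathcal S$. Splitting off coordinate $i$, we also have

$$
H_i(\tau',w)-H_i(\tau,w)\ge L^{-2}(\tau'-\tau)-2\delta_0\qquad(\tau'>\tau). \tag{9}
$$

We choose $\delta_0$ in the next two steps.

**Step 2: a bound on rectangles.** By SC and compactness, there is $\kappa>0$ such that $u\mapsto\xi\cdot v(s,u)$ has oscillation at least $\kappa$ for all $s$ and all unit vectors $\xi$. Choose $r_0>0$ such that $|v(s,u)-v(s,u')|\le\kappa/4$ whenever $|u-u'|\le r_0$. Require $\delta_0\le r_0/2$.

Since $H$ is Lipschitz with $\delta_0$-dense image, every ball of radius $r_0$ centered in $\mathcal S$ has an $H$-preimage of volume at least some $\mu=\mu(L,r_0)>0$. Use the balls around a maximizer and a minimizer of $\xi\cdot v(s,\cdot)$. For uniformly distributed $\hat u$, this gives

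$$
\operatorname{Var}_{\hat u}\big(\xi\cdot v(s,H\hat u)\big)\ge(\mu\kappa/2)^2 .
$$

By Lemma A1, there is $r\in(0,1/2]$, depending only on $L$ and $p$, such that $\sup_u|\tilde v(u)-v(q^0,u)|\le\mu\kappa/4$ whenever $|\tau-\tau'|\le r$ and $|w-w'|_\infty\le r$. For such rectangles,

$$
\operatorname{Var}_{\hat u}\Theta(H\hat u)\ge(\mu\kappa/4)^2\sum_i(\alpha_i^2+\beta_i^2).
$$

Let $E(y,\hat c)=\iint e(\hat u,y,\hat u',\hat c)^2\,d\hat u\,d\hat u'$. By (4), the variance is at most $\iint(\square e)^2\,d\hat u\,d\hat u'$. Hence

$$
|H_i(\tau,w)-H_i(\tau',w)|^2\ |H_i(\tau,w)-H_i(\tau,w')|^2\lesssim\sum_{\text{corners }y}E(y,\hat c). \tag{10}
$$

**Step 3: dependence on one coordinate.** Require also $\delta_0\le r/(8L^2)$, and split off coordinate $i$. If $r/2\le|\tau-\tau'|\le r$, then (9) bounds the first factor in (10) below by $(r/(4L^2))^2$. For each $\tau$, such $\tau'$ form a set of length at least $r/2$. Integrating (10) and using (8) gives

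$$
\int_{|w-w'|_\infty\le r}|h_i(\tau,w,\hat c)-h_i(\tau,w',\hat c)|^2\,d\tau\,dw\,dw'\,d\hat c\lesssim\gamma^2 .
$$

We can remove the restriction on $w,w'$ at the cost of a constant. Partition their cube into equal cells of side at most $r/2$, and join any two cells by a chain of adjacent cells. Insert an independent uniform point in each intermediate cell, and apply the triangle inequality.

Consequently $\bar T_i(\tau,\hat c)=\int h_i(\tau,w,\hat c)\,dw$ satisfies $\|h_i-\bar T_i\|_2\lesssim\gamma$. When $n=1$ this step is vacuous.

**Step 4: monotonicity.** Put $\bar h=(\bar T_1(y_1,\hat c),\dots,\bar T_n(y_n,\hat c),a(\hat c))$. Then $\|\bar h-h\|_2\lesssim\gamma$, so (8) gives $\|\hat h\circ\bar h-\mathrm{id}\|_2\lesssim\gamma$.

Fix all variables except $y_i$. The $i$-th coordinate of $\hat h\circ\bar h$ then has the form $U(\bar T_i(y_i,\hat c))$ with $U$ an $L^2$-Lipschitz function. Moreover $\bar T_i(0,\hat c)\le\bar T_i(1,\hat c)$ by (9). Apply Lemma A4 and integrate over the fixed variables. This proves (6) for the Lipschitz function $F_i(\tau,\hat c)=\max_{\tau'\le\tau}\bar T_i(\tau',\hat c)$.

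**Step 5: passage to true coordinates.** Let $\phi(y,\hat c)=|h_i(y,\hat c)-F_i(y_i,\hat c)|$ and $b(z)=|h(\hat h(z))-z|$. For $\lambda\in(0,1)$, partition $\hat{\mathcal Z}$ into cubes of side comparable to $\lambda$, on each of which $\phi$ varies by at most $\lambda/2$.

Consider the points $z$ with $b(z)\le\lambda$ and with $\hat h(z)$ in a given cube. They lie within $O(\lambda)$ of the $h$-image of its center. Since the dimensions agree, their volume is at most a constant times that of the cube. Therefore

$$
\operatorname{vol}\{\phi\circ\hat h>\lambda\}\lesssim\operatorname{vol}\{\phi>\lambda/2\}+\operatorname{vol}\{b>\lambda\}.
$$

Integrating against $2\lambda\,d\lambda$ gives $\|\phi\circ\hat h\|_2\lesssim\gamma$. Finally,

$$
|s_i-F_i(\hat h_i(z),\hat a(c))|\lesssim b(z)+\phi(\hat h(z))+|\hat h^c(z)-\hat a(c)|,
$$

and (7) follows from (8). ∎

### A.4 Proof of Theorem 3.3

The function $\ell_{\hat M}-\ell_M$ is Lipschitz, so

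$$
\gamma^2=\mathbb E_M[\ell_{\hat M}-\ell_M]-\mathbb E_{\hat M}[\ell_{\hat M}-\ell_M]\lesssim\varepsilon .
$$

Proposition A5 thus applies when $\varepsilon_0$ is small. It remains to remove the dependence of $F_i$ on $\hat c$.

Let $V=\Phi_i(h_i(\hat{\mathbf z}_1))$, and let $G(\cdot,\hat c)$ be its distribution function given $\hat c$. Define

$$
\phi(\nu,\hat c)=\int_0^\nu\big(G(\tau,\hat c)-\tau\big)\,d\tau=\int\big(\nu-\Phi_i(h_i(y,\hat c))\big)_+\,\hat\pi(y)\,dy-\frac{\nu^2}2 .
$$

The second expression shows that $\phi$ is Lipschitz in both arguments. If $U$ is an independent uniform variable on $[0,1]$, Fubini's theorem gives

$$
\mathbb E\phi(U,\hat c)-\mathbb E\phi(V,\hat c)=\mathbb E\int_0^1\big(G(\tau,\hat c)-\tau\big)^2d\tau. \tag{11}
$$

By Theorem 3.1, the pair $(V,\hat c)$ is within $O(\varepsilon)$ in mean of $(\Phi_i(s_{1,i}),\hat a(c))$. The variable $\Phi_i(s_{1,i})$ is uniform and independent of $c$. Both terms on the left of (11) therefore equal $\mathbb E\phi(U,\hat a(c))+O(\varepsilon)$, so (11) is $O(\varepsilon)$.

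For any distribution function $G$ on $[0,1]$,

$$
\int_0^1(G(\tau)-\tau)^2d\tau=\int_0^1(G^{-1}(\nu)-\nu)^2d\nu=W_2^2(G,\mathrm{Unif}). \tag{12}
$$

Indeed, both integrals equal the integral of $2|\tau-\nu|$ over the region between the graph of $G$ and the diagonal. The last equality is the quantile formula for the quadratic Wasserstein distance.

Condition on $\hat c$, and let $\|\cdot\|$ denote the conditional $L^2$ norm. Set $\hat V=\hat\Phi_i(\hat s_{1,i})$ and $V'=\Phi_i(F_i(\hat s_{1,i},\hat c))$. The variable $\hat V$ is uniform, and $V'$ is a nondecreasing function of it. Hence

$$
\|V'-\hat V\|=W_2(\mathrm{law}(V'),\mathrm{Unif})\le\|V'-V\|+W_2(G(\cdot,\hat c),\mathrm{Unif}).
$$

Square and average over $\hat c$. By (6), (11) and (12), we obtain $\mathbb E(V-\hat V)^2\lesssim\varepsilon$. Since $\Phi_i^{-1}$ is $L$-Lipschitz, undoing the relabeling and reflections gives (2) for generated frames.

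The integrand of (2) is Lipschitz in $x$. Its expectations for real and generated frames thus differ by $O(\varepsilon)$. ∎

### A.5 Proof of Proposition 3.4

**Local twists.** Cut $\mathcal Z$ into $K=q^m$ cubes of side $\delta=1/q$. Fix a smooth function $\chi$ equal to $1$ on $[0,1/4]$ and to $0$ on $[2/5,\infty)$. To *twist* a cube with center $z^0$, rotate the first two style coordinates about $z^0$ by the angle $\vartheta\,\chi(|z-z^0|/\delta)$. Here $\vartheta>0$ is a small constant independent of $\delta$.

For $\omega\in\{0,1\}^K$, let $\psi_\omega$ twist the cubes selected by $\omega$. This map is $2$-bi-Lipschitz, fixes the content, maps each cube to itself, and preserves volume on each slice of constant content.

Let $M_\omega$ be $M$ with $g$ replaced by $g\circ\psi_\omega$. It is $L$-regular. In the coordinates $g^{-1}$, its clips have a density $P_\omega$ on $\mathcal S^3\times\mathcal C$. This density is the Lipschitz density $P_0$ composed with a volume-preserving map that moves points by $O(\delta)$. Thus

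$$
P_\omega\gtrsim1,\qquad |P_\omega-P_0|\lesssim\delta, \tag{13}
$$

and $P_\omega$ and $P_0$ give equal mass to each grid cell of $\mathcal S^3\times\mathcal C$.

**(a)** Let $\hat M$ twist every cube. By (13), we can match the two laws by moving total mass $O(\delta)$ within cells of diameter $O(\delta)$. Hence $\varepsilon\lesssim\delta^2$.

On the central ball of radius $\delta/4$ in each cube, $h_1$ is affine, with fixed nonzero coefficients on both $y_1$ and $y_2$. At least one of these two coordinates is not $y_j$. Varying it shows that $\int(h_1-T(y_j,\hat c))^2\gtrsim\delta^{m+2}$ on each ball. Sum over the $\delta^{-m}$ balls.

**(b)** Let $\psi$ be a single twist of the cube $\mathcal S$. Put $\hat g(y,c)=g(\psi(y),c)$ and $\hat\rho=\rho$, so that $h=\psi\times\mathrm{id}$.

Approximate the law of $(\psi^{-1}\mathbf s_t)_{t\le3}$, as closely as desired in Wasserstein distance, by the uniform law on finitely many triples whose points are all distinct. A smooth partition of unity gives a smooth $f:\mathcal S\to\mathcal S$ that sends the first point of each triple to the second, and the second to the third.

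Let $\hat p_j(\cdot\mid u)$ be a Gaussian centered at $f_j(u)$ and truncated to $[0,1]$. Let $\hat\pi$ be the uniform mixture of truncated Gaussians centered at the first points. As the variances tend to zero, the law of three learned styles converges to the chosen finite law. So $\varepsilon$ can be made arbitrarily small while $h$ stays fixed. ∎

### A.6 Proof of Theorem 4.1

**(a)** The uniformly bounded, uniformly Lipschitz functions on $[0,1]^l$ have $\delta$-entropy $O(\delta^{-l})$ in supremum norm (Kolmogorov and Tikhomirov, 1959). Since $n+1\le m$, it follows that $\log|\mathcal N|\lesssim\delta^{-m}=N\delta^2$.

Let $M^*\in\mathcal N$ approximate $M$. We claim that, for every $M'\in\mathcal M$,

$$
J(M\|M^*)\lesssim\delta^2,\qquad J(M^*\|M')\lesssim J(M\|M')+\delta^2,\qquad J(M'\|M)\lesssim J(M'\|M^*)+\delta^2. \tag{14}
$$

For the first two bounds, compare (5) with the corresponding Lebesgue integral over latent variables. Exchanging $(g,p)$ and $(g^*,p^*)$ changes each residual in that integral by $O(\delta)$.

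For the third bound, take any frame $x$ and set $x'=g(D^*x)$. Then $Dx'=D^*x$, $r_M(x')=0$, and $|x-x'|\le|x-g^*(D^*x)|+\delta$. Since $r_M$ and the encoders are bounded and Lipschitz,

$$
r_M(x)+|Dx-D^*x|\lesssim r_{M^*}(x)+\delta .
$$

Insert this in (5), together with $|\Lambda-\Lambda^*|\lesssim\delta$. This proves (14).

By (5), the bounded variable $\ell_{M'}-\ell_M$ has mean $J(M\|M')$ and second moment $O(J(M\|M'))$. Write $\mathbb E_N$ for the sample mean. Bernstein's inequality and a union bound show that, with probability at least $1-2\exp(-N\delta^2)$,

$$
\big|\mathbb E_N[\ell_{M'}-\ell_M]-J(M\|M')\big|\le\tfrac12J(M\|M')+O(\delta^2)\qquad\text{for all }M'\in\mathcal N.
$$

All constants so far depend only on $L$ and $d$. On this event, and for large $A$, we have $M^*\in\mathcal A$, and $J(M\|M')\lesssim\delta^2$ for every $M'\in\mathcal A$. In particular $J(M\|\hat M)\lesssim\delta^2$. By the choice of $\hat M$ and by (14),

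$$
J(\hat M\|M^*)\le\max_{M'\in\mathcal A}J(\hat M\|M')\le\max_{M'\in\mathcal A}J(M^*\|M')\lesssim\delta^2 .
$$

The last bound in (14) now gives $J(\hat M\|M)\lesssim\delta^2$, so $\gamma\lesssim\delta$. For large $N$, (7) yields $R_M(\hat D^s)\lesssim\delta^2$.

The risk is always at most $n$, which handles small $N$. It also handles the exceptional event, whose probability is at most $2\exp(-\delta^{-m})\lesssim\delta^2$.

**(b)** Build the processes $M_\omega\in\mathcal M_p$ of A.5 from an $(L/2)$-regular member, with $\delta=1/q$ to be chosen. We use two standard facts (Tsybakov, 2009, Chapter 2).

- *Varshamov–Gilbert.* For $K\ge8$, there is $\Omega\subset\{0,1\}^K$ with $|\Omega|\ge2^{K/8}$ and pairwise Hamming distances at least $K/8$.
- *Fano.* Suppose $\omega$ is uniform on $\Omega$ and the sample laws have pairwise Kullback–Leibler divergences at most $I$. Then any guess of $\omega$ is correct with probability at most $(I+\log2)/\log|\Omega|$.

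By (13), we may take $I\lesssim N\delta^2$.

Identify frames with points $z\in\mathcal Z$ through $g^{-1}$. Under $M_\omega$, the first true style factor is $S_\omega(z)=(\psi_\omega^{-1}z)_1$, and the content is that of $z$. For a scalar function $f$, put

$$
R^1_\omega(f)=\inf_T\mathbb E_{M_\omega}\big(S_\omega(z)-T(f(z),c)\big)^2,
$$

with $T$ as in the definition of the risk.

Consider a cube on which $\omega$ and $\omega'$ differ. On its central ball of radius $\delta/4$, the functions $S_\omega$ and $S_{\omega'}$ are affine, with unit gradients at angle $\vartheta$. Let $\zeta$ have length $\delta/8$ and point along the first gradient minus the second. For $z$ in the central ball of radius $\delta/8$, the points $z$ and $z+\zeta$ have the same content, and

$$
S_\omega(z+\zeta)-S_\omega(z)\gtrsim\delta,\qquad S_{\omega'}(z)-S_{\omega'}(z+\zeta)\gtrsim\delta .
$$

Two nondecreasing functions of $f$ cannot move in strictly opposite directions between these points. For any two calibrations, one of the four approximation errors is therefore $\gtrsim\delta$. Integrate over $z$ and sum over the differing cubes. For some $\kappa_1>0$, this gives

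$$
R^1_\omega(f)+R^1_{\omega'}(f)\ge2\kappa_1\delta^2\qquad\text{for all distinct }\omega,\omega'\in\Omega .
$$

Apply this to the $2n$ functions $\pm\hat f_j$. At most $2n$ elements $\omega\in\Omega$ can satisfy $R_{M_\omega}(\hat f)<\kappa_1\delta^2$. Guessing uniformly among them and applying Fano's inequality yields

$$
\frac1{2n}\Pr\big(R_{M_\omega}(\hat f)<\kappa_1\delta^2\big)\lesssim(N\delta^2+1)\,\delta^m .
$$

Take $q=\lceil BN^{1/(m+2)}\rceil$ with $B$ a large constant. The probability is then at most $1/2$. The average risk over $\Omega$ is thus at least $\kappa_1\delta^2/2\gtrsim N^{-2/(m+2)}$. ∎

## Appendix B. Related works

### B.1 Identifiability of temporal latent processes

The $2n$-dimensional variability condition is due to Hyvärinen et al. (2019), and Yao et al. (2022) adapted it to latent dynamics. Identification of shared content goes back to von Kügelgen et al. (2021). Shen et al. (2025) combine the two for video. Related theorems treat noisy observations (Fu et al., 2025), recovery from several frames (Shen et al., 2026), and instantaneous relations (Yamada et al., 2026). They cover processes outside (1), but they concern exact identification and use differentiability.

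### B.2 Approximate and finite-sample identifiability

Lyu and Fu (2022) bound cross-derivatives of the learned map in contrastive nonlinear ICA under higher-order smoothness. Jiang (2026) also studies the sample complexity of nonlinear ICA. Buchholz and Schölkopf (2024) prove approximate recovery when the mixing is close to a local isometry. Nelson et al. (2026) study near-identifiability followed by linear ICA. Our bounds concern the latent factors themselves, allow any fixed bi-Lipschitz constant, and are matched by lower bounds over a nonparametric class.

Several ingredients are borrowed. Contrasting real and reordered data to cancel the Jacobian is the idea of Hyvärinen and Morioka (2017), and frame-order verification is the training task of Misra et al. (2016). Bounding a symmetrized divergence by using the difference of two losses as a critic appears, for log-densities, in Bai et al. (2019). Our twists are localized versions of the measure-preserving maps of Hyvärinen and Pajunen (1999).
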